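# Steering the Herd without Convexity: An Exact Solution of the Altruistic Planner's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that informs its users one at a time also affects what later users can infer from their choices. Arghal, He, Saeedi Bidokhti and Sarkar (2025) model this with a planner who buys signal precision for a sequence of Bayesian agents. Their main results for an altruistic planner assert that the value function is convex and that the optimal policy has three ordered phases, with unspecified thresholds. We show that both assertions fail in general, and we solve the problem exactly. For every concave cost, baseline precision and discount factor, we give the value function and an optimal policy in closed form at every belief. At public belief $b$ and baseline precision $p$, one of the precisions $p$, $\max(p,b,1-b)$ and $1$ is always optimal. The optimal choice can, however, switch infinitely often as $b$ varies. For linear costs, we find the exact slope beyond which convexity fails.

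## 1 Introduction

Recommendation systems and language models now supply much of the evidence on which people act. Those people also watch one another. A mediator that improves one user's information therefore helps later users too, provided the improvement shows in that user's decision.

Consider a service advising successive customers about a new restaurant. Once public opinion is strong, a customer ignores a generic review, and her choice teaches the next customer nothing. The service can accept this, pay for a review just accurate enough to be heeded, or pay to settle the question. It can also buy any accuracy in between. Which should it do?

Arghal et al. (2025) introduced this problem. Their Theorem 2 states that the altruistic value function $V_A^*$ is convex in the public belief $b$. From this they derive their Theorem 3: as $b$ moves from an extreme toward $1/2$, the optimal precision is first $p$, then $\max(b,1-b)$, and finally $1$. The convexity statement is false (Example 1), so a characterization of the optimal policy needs a different argument.

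**Contributions and Outline.**

1. **An Exact Solution.** We prove, without convexity, that three precisions suffice at every belief. We identify the belief at which investment stops (Theorem 1) and give the whole value function in closed form (Theorem 2).
2. **A Sharp Threshold for Convexity.** For linear costs, $V_A^*$ is convex exactly when the slope is at most an explicit number $k^*$. We also give conditions for and against convexity under arbitrary concave costs (Theorem 3).
3. **The Limits of Phase Structure.** A smooth concave cost can produce infinitely many phases (Theorem 4). If precision can be lowered for free, the policy structure survives outside $[1-p,p]$, but a fourth mode can appear inside it (Theorem 5).

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 state the results, and Section 6 concludes. Appendix A contains the proofs.

## 2 Related Work

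**Social Learning.** The underlying model is due to Banerjee (1992) and Bikhchandani et al. (1992). Better signals can lower welfare by starting cascades sooner (Bikhchandani et al., 2024; Sato and Shimizu, 2025), and Theorem 5 exhibits this effect for an optimizing planner. Ali (2018) characterizes complete learning when agents buy their own information.

**Control of Social Learning.** The closest work is Arghal et al. (2025). The model and the three candidate precisions are theirs. Our contribution is a valid proof that these candidates suffice, together with the explicit solution.

Smith et al. (2021) study a planner who dictates agents' decision rules. Its available experiments do not depend on the belief, and its value is convex. Krishnamurthy (2012) showed that belief-dependent decisions can produce nonconcave losses and multiple thresholds in quickest detection. The same mechanism operates here, where the planner chooses from a continuum of costly signals. Our rescaling of the loss is the standard use of unnormalized beliefs in partially observed control.

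**Information Design.** Arieli et al. (2023) and Wu et al. (2025) choose one signal structure for all agents. Brandl et al. (2026) consider disclosure and transfers. Our planner instead buys a new precision for each agent.

## 3 Social Learning Model

The state $\omega\in\{G,B\}$ is fixed and unknown. Agents act in sequence and lose $C$ if their action differs from $\omega$. We measure all costs in units of $C$, so $C=1$.

Before each agent acts, the planner publicly selects a precision $q$. The agent then receives a private binary signal that equals $\omega$ with probability $q$ in either state. Signals are conditionally independent, and all past actions are public.

### 3.1 Agents' Decision Problems

Let $b$ be the public probability of $G$, and put $x=\min(b,1-b)$. Define the *strengths* of the belief and of the signal by

$$R=\frac{1-x}{x},\qquad S=\frac{q}{1-q}.$$

An indifferent agent follows her signal. If $S<R$, the agent follows public opinion, errs with probability $x$, and leaves the belief unchanged. If $S\ge R$, she follows her signal and errs with probability $1-q$. We call such a precision *informative*. The next strength is then

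$$RS\ \text{ with probability }\frac{1+RS}{(1+R)(1+S)},\qquad \frac SR\ \text{ with probability }\frac{R+S}{(1+R)(1+S)}. \tag{1}$$

### 3.2 The Planner's Problem

Fix a baseline $p\in(1/2,1)$ and a discount factor $\delta\in(0,1)$. Precision $q\in[p,1]$ costs $\beta(q)$, where $\beta$ is continuous, nondecreasing and concave, with $\beta(p)=0<\beta(1)$. The planner sees only the public history. It minimizes the expected discounted sum of its costs and the agents' losses. Write

$$\varepsilon=1-p,\qquad E=\frac p\varepsilon,\qquad N=p^2+\varepsilon^2,\qquad H=\frac1{1-\delta},\qquad K=\beta(1),\qquad k=\frac K\varepsilon .$$

At $b\in\{0,1\}$ the minimal loss is zero. Elsewhere, by symmetry, it is a function $L(R)=-V_A^*(b)$ of the strength. Put

$$h(R)=(1+R)L(R),\qquad \Phi(S)=(1+S)\,\beta\Big(\frac S{1+S}\Big).$$

By (1), the loss from an informative signal of strength $S$, multiplied by $1+R$, is

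$$U(R,S)=\frac{(1+R)(\Phi(S)+1)+\delta h(RS)+\delta R\,h(S/R)}{1+S}. \tag{2}$$

Precision $1$ gives total loss $K$. Using $p$ forever gives loss at most $Hx$, since every agent could take the initially favored action. If an uninformative precision is optimal, then $L=x+\delta L$, so $L=Hx$. Bellman's equation therefore gives

$$h(R)=\min\Big\{H,\ K(1+R),\ \inf_{S\ge\max(R,E)}U(R,S)\Big\}. \tag{3}$$

Written in terms of $L$, the right side is a $\delta$-contraction in the supremum norm. Thus (3) has exactly one solution with $L$ bounded. A stationary policy attaining the minimum in Bellman's equation is optimal (Puterman, 1994).

**Remark 1.** Arghal et al. also restrict to $q\ge p$ in their proofs. We consider free lower precisions in Theorem 5.

Two boundary cases are elementary. The case $\delta=0$ is their Theorem 1. If $p=1/2$, the loss is $\ell_0=\min(K,Hx)$. Indeed, with this concave continuation, the loss from a followed signal is concave in $q$. It equals $K$ at $q=1$ and $1/2+\delta\ell_0\ge\ell_0$ at $q=1/2$, so (3) holds.

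## 4 Optimal Altruistic Policies

We first show why convexity cannot be the basis of the analysis.

**Example 1.** Let $p=0.8$, $\delta=0.9$ and $\beta(q)=10(q-p)$. At $b=0.1$, every informative precision costs at least $1$, and herding forever costs exactly $1$. Hence $V_A^*(0.1)=V_A^*(0.9)=-1$.

The losses $v_0$ and $\lambda_0$ from using $p$ forever, starting at beliefs $0.5$ and $0.2$, satisfy

$$v_0=0.2+0.9\lambda_0,\qquad \lambda_0=0.2+0.9\,(0.32v_0+0.4).$$

Thus $V_A^*(0.5)\ge -v_0=-440/463>-1$, and $V_A^*$ is not convex.

The proof in Appendix C.3 of Arghal et al. copies a policy from one prior to two others and updates those beliefs as if the signals were still revealed. The copied precisions need not be informative at the new beliefs.

The problem nevertheless has an explicit solution. Define

$$v=\min\left\{K,\ \ \frac{\varepsilon(1+\delta)+\delta^2H\varepsilon^2}{1-2\delta^2p\varepsilon},\ \ \frac{\varepsilon(1+\delta)+\delta^2\big(N\beta(p^2/N)+\varepsilon^2+\delta H\varepsilon^4/N\big)}{1-2\delta^2p\varepsilon-2\delta^3p^2\varepsilon^2/N}\right\}. \tag{4}$$

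**Theorem 1.** *The equation $\beta(1-y)=\delta(H-2v)\,y(1-y)$ has a unique root $y\in(0,\varepsilon)$. Let $d=\min\{(1-\delta)K,\ y\}$.*

- *(A) If $x\le d$, precision $p$ is optimal.*
- *(B) If $d<x<\varepsilon$, precision $p$ is not optimal, and one of $\max(b,1-b)$ and $1$ is optimal.*
- *(C) If $x\ge\varepsilon$, one of $p$ and $1$ is optimal.*

Precision $1$ is optimal exactly when $V_A^*(b)=-K$. The next theorem therefore settles the choices left open in (B) and (C).

**Theorem 2.** *We have $V_A^*(1/2)=-v$. In general $V_A^*(b)=-h(R)/(1+R)$, with $h$ given as follows.*

*(A) For $R\ge E$, $h(R)=f_2(R)$, where $f_0=H$ and*

$$f_{n+1}(R)=\min\Big\{H,\ K(1+R),\ \Phi(R)+1+\delta\,\frac{f_n(R^2)+2vR}{1+R}\Big\}\qquad(n=0,1).$$

*(B) For $1\le R\le E$, with $a(R)=\varepsilon\,(1+R+\delta f_2(ER))$,*

$$h(R)=\min\Big\{K(1+R),\ \ a(R)+\delta\varepsilon K(R+E),\ \ \frac{a(R)+\delta\varepsilon R\,a(E/R)}{1-\delta^2p\varepsilon}\Big\}.$$

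Both theorems are proved in Appendices A.1–A.3.

The three terms of (4) correspond to three plans at the uniform prior. The first reveals the state immediately. The second never pays. The third waits for two agreeing signals and then buys one signal just strong enough to cancel them, accepting the herd if that signal agrees as well. No other plan does better, however patient the planner is.

## 5 Convexity and Phase Structure

Let $k^*$ be the positive root of

$$P(k)=2\delta(1-\delta)\varepsilon^2k^2+(1-3\delta\varepsilon)k-1 .$$

Since $P(1)<0$ and $P(H)=\delta Hp(1-2\varepsilon)>0$, we have $1<k^*<H$.

**Theorem 3.** *Recall that $k=\beta(1)/(1-p)$.*

- *(A) If $k\le k^*$, then $V_A^*(b)=-\min(K,Hx)$, which is convex.*
- *(B) If $k\ge H$, then $V_A^*(b)<V_A^*(1-p)$ for all $b$ slightly below $1-p$. In particular, $V_A^*$ is not even quasiconvex.*
- *(C) If $\beta(q)=k(q-p)$, then $V_A^*$ is convex if and only if $k\le k^*$. For $k>k^*$, it is strictly concave on an interval where $\max(b,1-b)$ strictly outperforms both $p$ and $1$.*

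See Appendix A.4 for the proof. With linear costs, convexity holds precisely when the intermediate precision is never needed. The simulations of Arghal et al. use slopes of at most $0.9$, all below $k^*$. For the values of $p$ and $\delta$ in Example 1, $k^*\approx2.10$.

For general concave costs, the two alternatives in Theorem 1(B) follow no fixed order.

**Theorem 4.** *For every $p$ and $\delta$, there is $d_0\in(0,\varepsilon)$ with the following property. Let $O_1,O_2$ be disjoint open sets whose closures lie in $(d_0,\varepsilon)$. For some smooth, strictly increasing, strictly concave cost, the unique optimal precision is $1-b$ on $O_1$ and $1$ on $O_2$.*

The proof is in Appendix A.5. Interleaving infinitely many intervals gives infinitely many phases.

Finally, Arghal et al. argue that an altruistic planner never gains by reducing precision. This can fail, but only inside the baseline learning region.

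**Theorem 5.** *Suppose precisions in $[1/2,p)$ are also available at no cost.*

- *(A) Theorem 1(A) and (B) remain true, with $v$ replaced by the new optimal loss at $b=1/2$. Theorem 3 holds unchanged.*
- *(B) Let $p=0.9$, $\delta=1/2$ and $\beta(q)=k(q-p)^+$. For each $b\ne1/2$ close enough to $1/2$ and all sufficiently large $k$, every precision outside the open interval $(\max(b,1-b),\,p)$ is strictly suboptimal.*

The proof is in Appendix A.6. In (B), a slightly weaker signal keeps the next belief out of a cascade.

## 6 Conclusion

The altruistic planner's problem has a closed-form solution for every concave cost of raising precision. Three precisions suffice, although the value need not be convex and the phases need not be ordered. We have not determined the policy on $(1-p,p)$ when precision can be lowered for free, and we have not treated the biased planner. Both are natural next problems.

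## Appendix A: Proofs

### A.1 The restricted problem

**Proof Sketch.** We restrict the planner to three precisions and show that the resulting loss solves (3). This would be immediate if $h$ were nondecreasing everywhere. We prove instead that $h$ is nondecreasing on $[E,\infty)$, that it is smallest at $1$, and that any decrease on $[1,E]$ is too small to pay for extra precision.

**Preliminaries.** Throughout A.1, $h$ denotes the unique solution, with $L=h/(1+R)$ bounded, of

$$h(R)=\min\{H,\ K(1+R),\ U(R,\max(R,E))\}. \tag{5}$$

Here $U$ is computed from this $h$. The contraction argument gives existence, uniqueness and $h\ge0$. Put

$$m=h(1),\qquad j(R)=h(R)/R.$$

Call $R$ *herding* if $h(R)=H$, *revealing* if $h(R)=K(1+R)$, and *active* if it is neither. The first two terms of (5) are nondecreasing in $R$, and they are decreasing after division by $R$. Hence, for $W<Y$,

$$h(W)>h(Y)\ \Rightarrow\ Y\text{ is active},\qquad j(W)<j(Y)\ \Rightarrow\ W\text{ is active}. \tag{6}$$

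As a perspective of $\beta$, the function $\Phi$ is concave, and so is $r\mapsto r\Phi(1/r)$. Write

$$\Phi(S)=K(S-E)+\Psi(S).$$

Then $\Psi$ is concave, $\Psi(E)=0$, and $\Psi(S)/S\to0$. Thus $\Psi$ is nondecreasing and nonnegative. In particular, every sufficiently large $R$ is herding.

For $R\ge E$,

$$U(R,R)=\Phi(R)+1+\delta\,\frac{h(R^2)+Rm}{1+R}=\Phi(R)+1+\delta m+\delta\,\frac{h(R^2)-m}{1+R}. \tag{7}$$

Since $1+\delta z\ge z$ for $z\le H$, every active $R\ge E$ satisfies

$$h(R)\ge\Phi(R)+\frac{h(R^2)+Rm}{1+R},\quad\text{that is,}\quad L(R)\ge\frac{\Phi(R)}{1+R}+\frac{(1+R^2)L(R^2)+2R\,L(1)}{(1+R)^2}. \tag{8}$$

The last fraction is a weighted average of $L(R^2)$ and $L(1)$.

**Lemma 6.** *The function $h$ is nondecreasing on $[E,\infty)$. If $E\le Y<Z$ and $Z$ is not herding, then $h(Z)-h(Y)\ge\varepsilon m(Z-Y)$.*

*Proof.* Choose $R_0$ such that every $R\ge R_0$ is herding. We prove both claims for the pair $Y<Z$ by induction on the least $n$ with $Y^{2^n}\ge R_0$.

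If $Z$ is herding there is nothing to prove, which covers $n=0$. If $Z$ is revealing, then $h(Z)-h(Y)\ge K(Z-Y)$, and $K\ge\varepsilon m$ because $m\le2K$.

Let $Z$ be active, and put $t=(1+Y)/(1+Z)$. We have $h(Y)\le tU(Y,Y)+(1-t)K(1+Y)$. By induction, $h(Z^2)\ge h(Y^2)$. Using (7) and $\Psi(Z)\ge\Psi(Y)$, we obtain

$$h(Z)-h(Y)\ge(1-t)\big[K(Z-E)+\Psi(Y)+1+\delta m\big]\ge(Z-Y)\,\frac{K(Z-E)+m}{1+Z}.$$

The last fraction is a weighted average of $K$ and $m/(1+E)=\varepsilon m$, so it is at least $\varepsilon m$. ∎

**Lemma 7.** *We have $L(1)\ge L(E)\ge L(E^2)$, $m<H$ and $h(E)<H$.*

*Proof.* By (5), $L(1)=\min\{H/2,\,K,\,\varepsilon+\delta L(E)\}$. Since $L(E)\le\min(K,\varepsilon H)$, this gives $L(E)\le L(1)\le\varepsilon H$. Hence $m<H$, and (7) gives $h(E)<H$.

If $E$ is revealing, then $L(E)=K\ge L(E^2)$. Otherwise $E$ is active, and (8) together with $L(1)\ge L(E)$ gives $L(E)\ge L(E^2)$. ∎

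**Lemma 8.** *Let $\theta=\frac{1+E^2}{E(1+E)}\in(3/4,1)$. If $E^2$ is not herding, then $m\ge2\theta K$. If $R\ge E^2$ is active, then $R^2$ is herding.*

*Proof.* If $E^2$ is herding, both claims are vacuous by Lemma 6. Assume it is not. For active $R\ge E^2$, (8) and $h(R^2)\ge h(R)$ give

$$L(R)\ge K\Big(1-\frac ER\Big)+\frac m{1+R}. \tag{9}$$

If $E^2$ is active, take $R=E^2$ and use $m\ge2L(E^2)$ to get $L(E^2)\ge\theta K$. This also holds if $E^2$ is revealing. Hence $m\ge2\theta K$.

The expression $1-E/R+2\theta/(1+R)$ is concave in $x=1/(1+R)$. It equals $1$ at $x=0$ and $\theta$ at $R=E^2$. By (9), every non-herding $R\ge E^2$ therefore has $L(R)\ge\theta K$.

If $R\ge E^2$ were active with $R^2$ not herding, (8) would give

$$\frac{L(R)}K\ge\frac{R-E}{1+R}+\theta\ge1-\frac{1+E}{1+E^2}+\theta\ge1,$$

where the last step uses $(1+E^2)^2\ge E(1+E)^2$. But an active $R$ has $L(R)<K$. ∎

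**Lemma 9.** *If $E\le W<Y$ and $E<T\le Y$, then*

$$j(Y)-j(W)\le(1+2\varepsilon)\,\frac{E\,\Phi(T)}{T-E}\Big(\frac1W-\frac1Y\Big).$$

*Proof.* Put $s=E\Phi(T)/(T-E)\ge0$. Comparing the chords of the concave function $r\Phi(1/r)$ over $[1/Y,1/W]$ and $[1/T,1/E]$ gives

$$\frac{\Phi(Y)}Y-\frac{\Phi(W)}W\le s\Big(\frac1W-\frac1Y\Big).$$

By (7),

$$\frac{U(R,R)}R=\frac{\Phi(R)}R+\frac1R+\delta\,\frac{R\,j(R^2)+m}{1+R}. \tag{10}$$

If $W$ is not active, then $j(Y)\le j(W)$ by (6). If $W$ is active and $W^2$ is herding, the last fraction in (10) equals the decreasing function $(H/R+m)/(1+R)$ at both $W$ and $Y$. In these two cases, $j(Y)-j(W)\le s(1/W-1/Y)$.

Now let $W$ be active with $W^2$ not herding. By Lemma 8, the pair $(W^2,Y^2)$ falls under one of the two previous cases. Thus $j(Y^2)-j(W^2)\le s(W^{-2}-Y^{-2})$. Lemma 8 also gives

$$j(W^2)\le K(1+E^{-2})\le2\theta K\le m,$$

so $(R\,j(W^2)+m)/(1+R)$ is nonincreasing in $R$. Hence (10) yields

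$$j(Y)-j(W)\le s\Big(\frac1W-\frac1Y\Big)\Big[1+\frac{Y+W}{W(1+Y)}\Big].$$

The fraction in brackets is at most $2/(1+W)\le2\varepsilon$, because $(Y-W)(W-1)\ge0$. ∎

The next lemma bounds the decreases of $h$ on $[1,E]$. For $1<u\le R\le E$, write

$$Y=ER,\qquad W=ER/u,\qquad \Delta=j(Y)-j(W),\qquad D=h(E/R)-h(Eu/R). \tag{11}$$

Note that $E\le W<Y\le E^2$ and $1/W-1/Y=(u-1)/(ER)$.

**Lemma 10.** *If $D>0$, then $\Delta>0$, $W$ is active, and*

$$\tfrac34D\le\delta^2p^2\Delta-\frac{p(u-1)}R-\delta\varepsilon\big[h(E^2u/R)-h(E^2/R)\big].$$

*Proof.* For $1\le X\le E$, (2) gives

$$U(X,E)=\varepsilon(1+X)+\delta\varepsilon h(EX)+\delta p\,j(E/X),$$

$$U(X,E)/X=\varepsilon(1+1/X)+\delta p\,j(EX)+\delta\varepsilon h(E/X).$$

By (6), $Eu/R$ is active. The first identity then gives

$$D\le-\frac{p(u-1)}R-\delta\varepsilon\big[h(E^2u/R)-h(E^2/R)\big]+\delta p\big[j(R)-j(R/u)\big].$$

The first bracket is nonnegative by Lemma 6, so the second is positive. By (6), $R/u$ is active, and the second identity gives

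$$j(R)-j(R/u)\le\delta p\Delta+\delta\varepsilon D.$$

Substituting and using $\delta^2p\varepsilon\le1/4$ proves the inequality. The inequality forces $\Delta>0$, so $W$ is active by (6). ∎

**Lemma 11.** *For every $u\ge1$, $h(u)\ge m$.*

*Proof.* By Lemma 6 it suffices to treat $1<u\le E$. Suppose $h(u)<m$. Apply Lemma 10 with $R=E$, so that $Y=E^2$ and $W=E^2/u$. It gives $\Delta>0$ and

$$h(Eu)-h(E)<pE\Delta. \tag{12}$$

We contradict (12) in each of three cases.

*Case 1: $Eu$ is herding.* We have $j(Y)\le H/E^2$ and $j(W)\ge h(E)/E^2$. Therefore

$$pE\Delta\le\varepsilon\,(H-h(E))\le h(Eu)-h(E).$$

*Case 2: $Eu$ is active.* Lemma 7 gives $h(E^2)-m\le(E^2-1)L(E^2)\le(E^2-1)K$. By (7) and Lemma 6,

$$\begin{aligned}h(Eu)-h(E)&\ge\Phi(Eu)-(E^2-1)K\Big(\frac1{1+E}-\frac1{1+Eu}\Big)\\&\ge\Phi(Eu)-(1-2\varepsilon)KE(u-1)\ \ge\ 2\varepsilon\,\Phi(Eu).\end{aligned}$$

Lemma 9 with $T=Eu$ gives $pE\Delta\le\varepsilon(1+2\varepsilon)\Phi(Eu)\le2\varepsilon\,\Phi(Eu)$.

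*Case 3: $Eu$ is revealing.* Here $h(Eu)-h(E)\ge KE(u-1)$. Put $\Lambda=L(E^2)$. Since $\Delta>0$ and $j(X)=(1+1/X)L(X)$, we have $L(W)<\Lambda$. Lemma 7 then shows that $W>E$. As $W$ is active, (8) and Lemmas 6 and 7 give

$$(1+W)\Lambda\ge\Phi(W)+\Lambda\,\frac{1+E^2+2W}{1+W}.$$

Thus $\Phi(W)\le\Lambda(W^2-E^2)/(1+W)\le2pK(W-E)$. Lemma 9 with $T=W$ now gives

$$pE\Delta\le2p\varepsilon(1+2\varepsilon)\,KE(u-1)\le KE(u-1).\qquad∎$$

### A.2 Proof of Theorem 1: Optimal altruistic policy

**The restricted solution solves (3).** Define

$$\Gamma(R,S)=(1+S)\big[K(1+R)-U(R,S)\big]=(1+R)\big(k-1-\Psi(S)\big)-\delta h(RS)-\delta R\,h(S/R).$$

With $S_0=\max(R,E)$, it suffices to prove

$$\frac{\Gamma(R,S)}{1+S}\le\frac{\Gamma(R,S_0)^+}{1+S_0}\qquad\text{for all }S\ge S_0, \tag{13}$$

since this says that $U(R,S)\ge\min\{K(1+R),U(R,S_0)\}$.

If $R\ge E$, Lemmas 6 and 11 give $\Gamma(R,S)\le\Gamma(R,R)$, and (13) follows.

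Let $R<E$ and $S=Eu$. By Lemma 6, $\Gamma(R,Eu)$ is nonincreasing for $u\ge R$. So we need only treat $1<u\le R$. Use the notation (11), and put $Z=ERu$. Since $(1+Eu)/(1+E)=1+p(u-1)$, (13) follows from

$$\delta RD\le(1+R)\Psi(Eu)+\delta\big[h(Z)-h(Y)\big]+p(u-1)\,\Gamma(R,E)^+. \tag{14}$$

All three terms on the right are nonnegative, so assume $D>0$. By Lemma 10, $W$ is active and

$$RD\le\tfrac43\big[\delta^2p^2R\Delta-p(u-1)\big]. \tag{15}$$

*Case 1: $W^2$ is herding.* Let $\sigma(X)=K(1+X)-h(X)\ge0$. By (7),

$$\sigma(X)\ge k-1-\Psi(X)-\delta\,\frac{H+Xm}{1+X}\qquad(X\ge E),$$

with equality at $X=W$. The last fraction decreases in $X$. Together with the concavity of $\Psi$, this gives

$$\sigma(W)\le\sigma(Y)+\Psi(Y)-\Psi(W)\le\sigma(Y)+\frac WE\Psi(Eu).$$

Consequently,

$$\Delta\le\frac{\sigma(W)}W-\frac{\sigma(Y)}Y\le\frac{\Psi(Eu)}E+\frac{(u-1)\sigma(Y)}{ER}.$$

We also have

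$$\Gamma(R,E)=(1+R)\big((1-\delta)k-1\big)+\delta\sigma(Y)+\delta R\,\sigma(E/R)\ge\delta\sigma(Y)-\frac1\varepsilon.$$

Substituting these two bounds into (15) gives

$$RD\le\tfrac43\,p\varepsilon R\,\Psi(Eu)+\tfrac43\,\varepsilon\,p(u-1)\,\Gamma(R,E)^+,$$

which implies (14).

In the remaining cases $W^2$ is not herding, so neither is $E^2$. Lemma 8 gives $m\ge3K/2$. By Lemma 6,

$$h(X)-h(Y)\ge\tfrac32\varepsilon K(X-Y)\qquad\text{for every non-herding }X\ge Y. \tag{16}$$

*Case 2: neither $W^2$ nor $Z$ is herding.* Combine (15), Lemma 9 with $T=Eu$, and the bound $p(1+2\varepsilon)\le9/8$:

$$RD\le\tfrac43p\varepsilon(1+2\varepsilon)\Phi(Eu)\le\tfrac32\varepsilon\big[\Psi(Eu)+KE(u-1)\big]\le\Psi(Eu)+h(Z)-h(Y).$$

The last step uses (16) and $Z-Y=ER(u-1)$. This proves (14).

*Case 3: $W^2$ is not herding and $Z$ is herding.* By (8) and Lemma 7, $L(W)\ge L(X)$ for some $X\in\{E^2,W^2\}$. This $X$ is not herding, and $X\ge Y$. Lemma 6 gives $L(X)\ge L(Y)(1+Y)/(1+X)$. Since $L(Y)\le K$,

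$$\Delta\le\Big(1+\frac1Y\Big)\big(L(Y)-L(X)\big)\le\frac{K(X-Y)}Y .$$

By (15) and (16),

$$RD\le\tfrac43p\varepsilon K(X-Y)\le h(X)-h(Y)\le H-h(Y)=h(Z)-h(Y).$$

This proves (14). Hence (3) and (5) have the same solution.

**The policy.** For $R\le E$ we have $U(R,E)\le\varepsilon(1+R)H\le H$. The term $H$ in (5) is then redundant, which proves (C).

By (7), a herding $R\ge E$ must satisfy

$$K(1+R)\ge H,\qquad \Phi(R)+1+\delta\,\frac{H+Rm}{1+R}\ge H.$$

In terms of $x$, these conditions read

$$x\le(1-\delta)K,\qquad\beta(1-x)\ge\delta(H-m)\,x(1-x). \tag{17}$$

In the second condition, the left side is nonincreasing in $x$ and the right side is strictly increasing. The condition holds strictly at $0$ and fails at $\varepsilon$, so there is a unique crossing.

Thus (17) is preserved when $R$ is replaced by $R^2$. If (17) holds and $R^2$ is herding, then $R$ is herding by (7). The induction used in Lemma 6 therefore shows that (17) characterizes herding.

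For $R>E$, precision $p$ is optimal exactly when $R$ is herding. This proves (A) and (B), given the identity $m=2v$, which is established next. ∎

### A.3 Proof of Theorem 2: Closed form

**The value at $1/2$.** By Lemma 8, for $R\ge E^2$ we may replace $h(R^2)$ by $H$ in (5) without changing the minimum. Equation (5) gives

$$L(1)\le\varepsilon+\delta L(E),\qquad L(E)\le\varepsilon+\delta\big(2p\varepsilon L(1)+NL(E^2)\big),$$

$$NL(E^2)\le\min\Big\{H\varepsilon^2,\ \ N\beta(p^2/N)+\varepsilon^2+\frac\delta N\big(H\varepsilon^4+2p^2\varepsilon^2L(1)\big)\Big\}.$$

Substitution bounds $L(1)$ by two affine functions of $L(1)$, each with slope in $(0,1)$. Their fixed points are the last two terms of (4). Thus $L(1)\le v$.

If $L(1)=K$, equality follows. If $L(1)<K$, Lemma 7 shows that none of $1,E,E^2$ is revealing, and that $1$ and $E$ are not herding. All three inequalities are then equalities, and again $L(1)=v$.

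**Part (A).** The replacement above gives $h=f_1$ on $[E^2,\infty)$. Then (5) gives $h=f_2$ on $[E,\infty)$.

**Part (B).** On $[1,E]$,

$$h(R)=\min\{K(1+R),\ a(R)+\delta\varepsilon R\,h(E/R)\}.$$

Substitute the same equation at $E/R$. The unknown $h(R)$ reappears in one term, with coefficient $\delta^2p\varepsilon<1$. Solving for it gives the stated formula. ∎

### A.4 Proof of Theorem 3: Convexity threshold

Write $\ell(x)$ for the optimal loss at belief $x\le1/2$. Concavity gives $\beta(1-x)\ge K-kx$ on $[0,\varepsilon]$. Put $d_0=K/H$ and

$$F(x)=K-(k-1)x+\delta\big[2Kx(1-x)+Hx^2\big]=K+x\,g(x),$$

where $g(x)=1-k+\delta[2K+(H-2K)x]$. Direct substitution gives $g(d_0)=-P(k)$.

**(A)** Since $k<H$, we have $d_0<\varepsilon$ and $H>2K$. We check that $\ell_0=\min(K,Hx)$ solves (5).

With continuation $\ell_0$, precision $1-x$ at $x\le\varepsilon$ costs at least

$$\min\{F(x),\ K-(k-1)x+\delta K\}.$$

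The second entry is at least $K$, because $k-1\le\delta k$. The function $g$ is increasing and $g(d_0)\ge0$, so $F\ge K$ on $[d_0,\varepsilon]$. For $x<d_0$ we have $g(x)\ge-H(d_0-x)$, so $F(x)\ge K-H(d_0-x)=Hx$.

On $[\varepsilon,p]$, the loss from precision $p$ is symmetric in $b$. It is also concave, being a constant plus perspectives of the concave continuation. It is therefore at least its value at $\varepsilon$, which is at least $K$. Hence $\ell=\ell_0$.

**(B)** By Lemma 6 and $k\ge H$, precision $1-x$ at $x\le\varepsilon$ costs at least

$$J(x)=H(\varepsilon-x)+x+\delta\big[mx+(h(E^2)-m)x^2\big].$$

Here $J(\varepsilon)\ge\ell(\varepsilon)$, and

$$J'(\varepsilon)=\delta\big[(1-2\varepsilon)m+2\varepsilon h(E^2)-H\big]<0.$$

Lemma 7 also gives $\ell(\varepsilon)<\varepsilon H\le K$. For $x$ slightly below $\varepsilon$, all three options in (5) thus cost more than $\ell(\varepsilon)$. Since $V_A^*(x)=V_A^*(1-x)$, quasiconvexity fails.

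**(C)** Let $k>k^*$. If $d=d_0$, then herding at $d_0$ and $v\le K$ give $F(d_0)\ge Hd_0=K$. This contradicts $g(d_0)<0$, so $d<d_0$.

For $x$ slightly above $d$, we have $\ell(x)<Hx<K$, so neither $p$ nor $1$ is optimal. The corresponding $R^2$ is herding, and hence

$$\ell(x)=K-(k-1)x+\delta\big[mx+(H-m)x^2\big].$$

This is strictly convex because $m<H$. Together with (A), this proves (C). ∎

### A.5 Proof of Theorem 4: Arbitrary phases

Set

$$K=\frac{\varepsilon+\delta H\varepsilon^2}{1-2\delta p\varepsilon},\qquad d_0=\frac KH,\qquad c_0(x)=K-x-\delta\big[2Kx(1-x)+Hx^2\big].$$

From $1-2\delta p\varepsilon=1-\delta+\delta N$ and $N>\varepsilon$, we get $\varepsilon^2/N<d_0<\varepsilon$. In particular, $H>2K$. Thus $c_0'$ and $c_0''$ are negative on $[0,\varepsilon]$, while $c_0(0)=K$ and $c_0(\varepsilon)=0$.

Choose a smooth $\varphi$, compactly supported in $(d_0,\varepsilon)$, that is negative on $O_1$ and positive on $O_2$. For small $\eta>0$, the formula

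$$\beta(1-x)=c_0(x)+\eta\varphi(x)$$

defines a cost with the required regularity.

Evaluate the two affine functions of Appendix A.3 at $K$. The first equals $\varepsilon+\delta K>K$. The second is larger still, because it replaces $H\varepsilon^2$ by $NK$. Both fixed points therefore exceed $K$, so $v=K$. Both conditions in (17) are equalities at $d_0$, so $d=d_0$.

For $x\in(d_0,\varepsilon)$, the strength $R^2$ is herding, and precision $1-x$ gives loss exactly $K+\eta\varphi(x)$. Uninformative precisions are strictly suboptimal there. We have $\Gamma(R,R)>0$ on $O_1$ and $\Gamma(R,R)<0$ on $O_2$. The inequality $\Gamma(R,S)\le\Gamma(R,R)$ from Appendix A.2 now shows that the unique optimum is $1-x$ on $O_1$ and $1$ on $O_2$. ∎

### A.6 Proof of Theorem 5: Free reduction of precision

Extend $\Phi$ by zero on $[1,E]$. Bellman's equation is now (3) with the infimum taken over all $S\ge R$.

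**(A)** Let $h$ solve the equation that allows only $S=R$ when $R\ge E$, but all $S\ge R$ when $R<E$. Put $m=h(1)=2v$. Lemma 6 still applies, since its proof uses only the equation on $[E,\infty)$ and $0\le m\le\min(2K,H)$. The bounds $m<H$ and $h(E)<H$ also hold as before.

Write $\hat h=1+\delta h$. For $S\le E$, the inequality $m\le U(1,S)$ says that $\hat h(S)\ge v(1+S)$. By Lemma 6,

$$\hat h(S)\ge v\,(1+\min(S,E))\qquad\text{for all }S\ge1.$$

For $S\ge R$ and $S'=\min(S,E)$, it follows that

$$(1+S)\,U(R,S)=(1+R)\Phi(S)+\hat h(RS)+R\,\hat h(S/R)\ge2v(S-S')+2v(1+S').$$

Thus $U\ge m$, and so $h\ge m$ everywhere. As in Appendix A.2, $\Gamma(R,S)\le\Gamma(R,R)$ for $S\ge R\ge E$. Hence $h$ solves the unrestricted equation.

The derivation of (17) and the proofs of Theorem 3(B) and (C) use only the facts just established. For Theorem 3(A), a lower informative precision increases the current error and garbles the baseline signal. By Jensen's inequality, it cannot improve on $p$ when the continuation is the concave function $\ell_0$.

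**(B)** Here $E=9$ and $H=2$. For $R>1$ close to $1$, consider the following cost-free plan. First use strength $E/R$, which leads to $E$ or $E/R^2$. In the latter case, use strength $E/R^2$ once, which leads to $1$ or $E^2/R^4>E$. At all other times use $p$.

As $R\downarrow1$, the loss of this plan tends to the second term of (4), namely $31/191$. Hence $L(R)<0.17$ for $R$ close to $1$, whatever the value of $k$.

A precision $q\le\max(b,1-b)$ loses $x>0.17$ in the first period alone.

Now take $q\ge p$. Choose $k\ge2$ so large that every strength at least $RE$ is herding. The first-period loss at any belief $z\le1/2$ is at least $\min(z,\varepsilon)$, which gives $h(S/R)\ge\varepsilon(1+E/R)$. By (2), the loss from $q$ is at least

$$k(q-p)+(1-q)M,\qquad M=1+\delta\big[xH+(1-x)\,\varepsilon(1+E/R)\big]\le2.$$

Since $k\ge M$, this is at least $\varepsilon M$, which tends to $0.175$ as $R\downarrow1$. So every $q\ge p$ is also strictly suboptimal. ∎
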